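# The Expected Number of Potential Winner Bids in Knapsack Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a single item, $N$ unit auction with all-or-nothing bids, at most $N$ of the bids received so far can still win. We ask how many there are on average when winners are chosen to maximize revenue. Suppose that the quantities are independent, uniform on $\{1,\dots,N\}$, and independent of the unit prices. For every list of distinct prices, the expected number is at most $(1/\pi^2+o(1))\ln^3N$, and this constant is best possible. With at least $N$ independent, identically distributed prices, three regimes appear. The expectation is $\Theta(\ln N)$ for exponential or Pareto prices and is asymptotic to $\frac{3}{2\pi^2}\ln^2N$ for uniform prices. It is asymptotic to an explicit multiple of $\ln^3N$ when the price density has a power singularity at a ceiling. The results extend to quantities bounded by any $D\le N$.

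## 1. INTRODUCTION

A server running an open-cry auction cannot simply forget the bids that are currently losing. A later bid may leave exactly the number of units that an earlier one needs. Bassamboo, Gupta and Juneja (2001) identified the bids that must be kept in an auction of $N$ units: those that would win if the supply were $q$, for some $q\le N$. They called this set the Refined Filter Structure (**RFS**) and proved that it has at most $N$ members.

For the greedy rule they also gave an average-case estimate. When the quantities are roughly uniform up to $\Theta(N^\alpha)$, the expected size of RFS is $\Theta(N^{1-\alpha})+O(\log N)$. For the knapsack rule, which maximizes revenue, we know of no earlier estimate in this model beyond the bound $N$.

In this paper we ask how much memory revenue maximization costs, and how the cost depends on the prices. The second question does not arise for the greedy rule, which sees only the order of the prices. Let the quantities be uniform on $\{1,\dots,D\}$ and independent of the unit prices. We show that, whatever the distinct prices are, RFS has expected size $O(N/D+\ln^3D)$. We determine the best constant in front of $\ln^3D$. For independent random prices with a regular upper tail, we show that the exponent of the logarithm is 1, 2 or 3, with uniform prices at the critical point. In the last two cases we find the leading constant.

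There is related work on bidder feedback. Adomavicius, Gupta and Yang (2019) compute, for single item multi-unit auctions, the level below which a bid can no longer win. There is also a large literature on random knapsack problems, usually with total values independent of quantities. Lueker (1982), Goldberg and Marchetti-Spaccamela (1984), Dyer and Frieze (1989) and Borst et al. (2020) compare the integer and fractional optima at one capacity. Beier and Vöcking (2004) consider all capacities, but count Pareto-optimal solutions, and their bounds grow with the number of items. We need one small set of bids that serves all capacities, however many bids arrive.

Three of our tools are borrowed. Repairing a solution by a random subset sum is the method of Lueker and of Dyer and Frieze. Following a second moment estimate by a few fresh random elements, so as to represent every target, goes back to Erdős and Rényi (1965). Our weights on subsets are the classical ones for partitions into distinct parts (see Fristedt 1993), and they are the source of $\pi^2$.

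Section 2 describes the model and Section 3 states the results. Section 4 develops the exchange argument that identifies loser bids. Sections 5 and 6 discuss consequences and open questions. The longer proofs are in the Appendix.

## 2. KNAPSACK AUCTIONS WITH RANDOM BIDS: AN OVERVIEW

### 2.1 Potential winner bids

Sort the $n$ bids by decreasing price per unit and identify each bid with its *rank* $k$. Bid $k$ offers $v_k$ per unit for $Q_k$ units, all or nothing. For a set $F$ of bids, let $Q(F)$ be its total quantity.

A set $W$ is *optimal* if, for some supply $q\le N$, it maximizes $\sum_{k\in W}v_kQ_k$ subject to $Q(W)\le q$. The knapsack rule selects one such set for each $q$, and RFS is their union $G$. Our upper bounds count the members of all optimal sets, and our lower bounds hold for every selection. Thus tie-breaking plays no role.

### 2.2 Assumptions on the bids

The following assumption is in force throughout. It is the uniform case of Assumption 4 of Bassamboo et al., with independent quantities.

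**Assumption 1** *The prices satisfy $v_1>\dots>v_n>0$. The quantities are independent of each other and of the prices, and are uniform on $\{1,\dots,D\}$, where $2\le D\le N$.*

We also consider two families of random prices. In the first, the bids crowd against a ceiling, normalized to 1.

**Assumption 2** *We have $n\ge N$. The prices are the sorted values of $n$ independent copies of a fixed variable $V\in(0,1]$ with a continuous distribution. Moreover, $P(V\ge1-x)\sim c_Vx^\kappa$ as $x\downarrow0$, where $c_V>0$ and $0<\kappa\le1$.*

The case $\kappa=1$ includes uniform prices, and any density with a finite positive limit at the ceiling.

**Assumption 3** *We have $n\ge N$. The prices are the sorted values of $n$ independent copies of $\varphi(u)$, where $u$ is uniform on $(0,1)$ and $\varphi$ is fixed, positive and strictly decreasing. The function $d(u)=\varphi(u/2)-\varphi(u)$ is regularly varying at $0$ with index less than $1$.*

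This covers exponential, lognormal and Pareto prices. It also covers continuous distributions with a ceiling and exponent $\kappa>1$, for which the index is $1/\kappa$.

## 3. EXPECTED NUMBER OF POTENTIAL WINNER BIDS

Our first theorem needs no distributional assumption on the prices.

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, under Assumption 1, for every $n$ and every price list,*
$$E|G|\le\Big(\frac1{\pi^2}+\varepsilon\Big)\ln^3D+C_\varepsilon\frac ND .$$
*For $n=N=D\to\infty$ there are price lists with $E|G|\ge(1/\pi^2-o(1))\ln^3N$.*

Put $\gamma(0)=1$ and, for $0<\kappa<1$,
$$\gamma(\kappa)=\kappa^\kappa(1-\kappa)^{1-\kappa}\,\frac{\sin\pi\kappa}{\pi\kappa}.$$

**Theorem 2** *Suppose that Assumption 1 holds. The following estimates are uniform in $n\ge N$.*

*(a) Under Assumption 3, $E|G|=\Theta(N/D+\ln D)$.*

*(b) Under Assumption 2 with $\kappa=1$, $E|G|=\Theta(N/D+\ln^2D)$. If $D\to\infty$ and $N/D=o(\ln^2D)$, then*
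$$E|G|\sim\frac3{2\pi^2}\ln^2D .$$

*(c) Under Assumption 2 with $\kappa<1$, $E|G|=\Theta(N/D+\ln^3D)$. If $D\to\infty$ and $N/D=o(\ln^3D)$, then*
$$E|G|\sim\frac{\gamma(\kappa)}{\pi^2}\ln^3D .$$

Informally, the regimes reflect the best way to fill a supply $t$ exactly. In (a), almost all of the lost revenue comes from the largest bids, and small bids complete the sum cheaply. In (b), every scale of quantities below $t$ contributes equally to the loss. In (c), small bids are too costly, and $t$ must be an exact sum of about $\ln t$ large bids.

## 4. IDENTIFYING THE LOSER BIDS

An example shows the difficulty. Let $N=4$ and let the bids, written as (price per unit, quantity), be $(10,1)$, $(9,2)$ and $(8,3)$. The first two together ask for as many units as the third and pay more. Nevertheless the third bid wins at supply 4, together with the first. Thus a bid is not eliminated merely because it has a better substitute. Part of the substitute may already be in use.

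Some notation is needed. Append fictitious bids $n+1,n+2,\dots$ with price 0 and independent uniform quantities. They cannot increase the optimal revenue, so we may use them in exchanges. Optimal sets still consist of real bids. The letters $C,c$ denote positive constants that never depend on $n,N,D$ or the scale $t$.

*Class* $j$ consists of the bids with quantity in $[2^j,2^{j+1})$. Let $R_j$ be the largest number of class $j$ bids in any one optimal set. Note that $R_j\le N/2^j$.

**Lemma 1** *Let $\Lambda\subseteq\{1,\dots,D\}$, $p=|\Lambda|/D$ and $0<\varepsilon\le1/2$. Let $M(k)$ count the bids of rank at most $k$ with quantity in $\Lambda$. Then $Y=\sup_{k\ge0}(|M(k)-pk|-\varepsilon pk)$ satisfies $P(Y>y)\le2e^{-\varepsilon y}$.*

**Proof**: Both $\exp\{\varepsilon(M(k)-(1+\varepsilon)pk)\}$ and $\exp\{\varepsilon((1-\varepsilon)pk-M(k))\}$ are supermartingales. Apply the maximal inequality. □

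Let $Y_j$ be this variable for class $j$ and $\varepsilon=1/2$. If $2^{j+1}\le D$, the rank $k$ of the $i$-th bid of class $j$ satisfies
$$\tfrac23(i-Y_j)\le 2^jk/D\le2(i+Y_j).\tag{1}$$

**Lemma 2** *Let $t\ge2$ and take any eight bids from each class $j$ with $2^{j+1}\le t$. Every integer in $[0,2t]$ is the total quantity of a subset of these bids.*

**Proof**: Go through the classes in decreasing order. In class $j\ge1$, take bids until the remainder is below $2^{j+1}$. On reaching class $j$ the remainder is below $2^{j+3}$, so eight bids suffice. Class 0 finishes the sum. □

A *$t$-part* is a subset $U$ of an optimal set with $t\le Q(U)\le2t$. Let $r(U)$ be its smallest rank. The next proposition, proved in the Appendix, deals with substitutes that are already in use. It allows a bound on $r(U)$ to carry an error term involving the $R_j$, with any constant coefficient, at no cost to the leading constant.

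**Proposition 1** *Fix $a,C,\eta>0$, $b\ge0$ and an integer $t_0\ge2$, and put*
$$S(t)=\sum_{j:\,2^j\le2t}(2^j/t)^\eta R_j .$$
*Suppose that for each integer $t\in[t_0,D]$ there is a random variable $Z(t)\ge0$, with $EZ(t)\le a\ln^bt$, such that every $t$-part $U$ satisfies*
$$r(U)\,t/D\le Z(t)+C\,S(t).\tag{2}$$
*Then, for every fixed $\varepsilon>0$,*
$$E|G|\le(1+\varepsilon)\frac{a}{b+1}\ln^{b+1}D+O(\ln D+N/D).$$

### 4.1 Kits of substitute bids

Let $0\le\kappa\le1$ and $\rho=1/\kappa$. The value $\kappa=0$, $\rho=\infty$ will serve for arbitrary prices. For an integer $t\le D$ write
$$L=\ln t,\qquad h(t)=\frac3{\pi^2}\begin{cases}\gamma(\kappa)L^2,&\kappa<1,\\ L,&\kappa=1,\end{cases}\qquad B=h(t)\frac Dt .$$

Fix $\delta\in(0,1)$ and let $t$ be large. A *kit behind rank $m$* consists of an interval $I\subseteq[0,t]$ of at least $\delta t$ integers and, for each $y\in I$, a set $K_y$ of bids of rank greater than $m$ with $Q(K_y)=y$. Its *reach* is
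$$\max_{y\in I}\Big(\frac1t\sum_{k\in K_y}Q_k(k-m)^\rho\Big)^{1/\rho}.$$
For $\rho=\infty$ this means the largest value of $k-m$ that is used.

Take $\eta=1$ in $S(t)$, and choose $i$ with $\delta t/4<2^i\le\delta t/2$. Let $f$ be the rank of bid number $R_i+\lfloor8S(t)/\delta\rfloor+1$ of class $i$. Since $R_i\le4S(t)/\delta$, (1) gives
$$ft/D\le C\,(S(t)+1+Y_i).\tag{3}$$

**Lemma 3** *Let $U$ be a $t$-part with $r=r(U)$. Let $f\le m<r$, and suppose there is a kit behind $m$ with reach $X$. Then there is a probability distribution $\nu$, supported on $m$ and the ranks used by the kit, such that*
$$v_r\ge\sum_k\nu(k)v_k\qquad\text{and}\qquad\|k\|_{L^\rho(\nu)}\le m+X .$$

**Proof**: Let $W\supseteq U$ be optimal. Let $U'$ consist of $U$ and all bids of $W$ with rank greater than $m$ and quantity at most $t$. Removing $U'$ from $W$ frees the whole kit. Every bid of $U'$ has quantity at most $2t$, so $t\le Q(U')\le2tS(t)$.

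The class $i$ bids outside $W$ with rank at most $f$ have total quantity at least $2tS(t)$, and each has quantity below $\delta t$. Taking them one at a time, we reach a set $F$ for which $y=Q(U')-Q(F)$ lies in $I$. Replacing $U'$ by $F\cup K_y$ preserves the total quantity, so it cannot increase the revenue.

Prices are at least $v_m$ on $F$, at most $v_m$ on $U'\setminus U$, and at most $v_r$ on $U$. Also $Q(F)-Q(U'\setminus U)=Q(U)-y\ge0$. Hence
$$(Q(U)-y)v_m+\sum_{k\in K_y}Q_kv_k\le Q(U)v_r .$$
Dividing by $Q(U)\ge t$ defines $\nu$. The norm bound follows from Minkowski's inequality. □

The following lemma, proved in the Appendix, supplies the kits.

**Lemma 4** *Fix $\kappa\in[0,1]$ and $\varepsilon>0$. There is $\delta>0$ such that the following hold as $t\to\infty$, uniformly in $D\ge t$.*

*(i) With probability $1-o(1)$, the first $D/L$ bids contain a kit behind $0$ of reach at most $(1+\varepsilon)B$.*

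*(ii) The least reach $X$ of a kit behind $0$ satisfies $EX^2=O(B^2)$.*

By shifting the ranks, the same statements hold behind any fixed rank $m$.

## 5. DISCUSSION OF SOME PRACTICAL ISSUES

### 5.1 Choice of filter

Bassamboo et al. note that under the knapsack rule one may prefer a coarser filter, which keeps the best $\lfloor N/q\rfloor$ bids of each quantity $q$. When $D=N$ and bids are plentiful, that filter holds $\Theta(N\ln N)$ bids. By Theorem 1, only $O(\ln^3N)$ of them are needed on average. Our constants are asymptotic, and lower order terms may dominate at moderate $N$.

### 5.2 Frequency of updates

Suppose the bids arrive in uniformly random order. The first $i$ arrivals satisfy Assumption 1, and each is equally likely to be the latest of them. Theorem 1 therefore bounds the probability that the $i$-th arrival enters RFS by $O(N/D+\ln^3D)/i$. In expectation, all but $O((N/D+\ln^3D)(1+\ln n))$ bidders can be told on arrival that they have lost.

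## 6. CONCLUSION AND FURTHER RESEARCH AREAS

For uniform quantities independent of distinct unit prices, we showed that the knapsack rule needs $O(N/D+\ln^3D)$ stored bids on average. We found the sharp constant over all price lists, and three regimes for random prices.

Several questions remain. We have not determined a leading constant in Theorem 2(a), or the behavior as $\kappa$ tends to 1 with $D$. Non-uniform quantities need further work. So do volume discounts, which make the unit price depend on the quantity.

## 7. APPENDIX

**PROOF of Proposition 1:** We first bound $R=\sum_jR_j$. Let $A\ge t_0$ be a large integer and suppose that $A2^j\le D$.

If $R_j\ge A$, take an optimal set with $R_j$ bids of class $j$, and let $U$ be the last $A$ of them. Then $U$ is a $t$-part for $t=A2^j$. By (1), $2^jr(U)/D\ge\frac23(R_j-A-Y_j)$. Thus (2) gives
$$R_j\le A+Y_j+\frac3{2A}\big(Z(A2^j)+C\,S(A2^j)\big).$$
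This also holds if $R_j<A$.

The classes with $A2^j>D$ contribute at most $2AN/D$ to $R$. Summing geometric series gives $\sum_jS(A2^j)\le C'R$, with $C'$ independent of $A$. For large $A$, the terms in $S$ therefore total at most $R/2$, and
$$ER\le O(A^{-1}\ln^{b+1}D)+O_A(\ln D+N/D).\tag{4}$$
The first implied constant is independent of $A$.

Now partition $\{t_0,\dots,D\}$ into intervals $\Lambda_i$ with left endpoints $t_i$, where $t_{i+1}=\lceil(1+\varepsilon)t_i\rceil$ and $\varepsilon\le1/2$. A member of an optimal set with quantity in $\Lambda_i$ is by itself a $t_i$-part. By (2) and Lemma 1, the expected number of such bids is at most
$$(1+\varepsilon)\frac{|\Lambda_i|}{t_i}\,E\big[Z(t_i)+C\,S(t_i)\big]+O_\varepsilon(1).$$
Bids of equal quantity enter an optimal set in order of rank, so each quantity below $t_0$ contributes at most $R$ bids. Since $\sum_iS(t_i)=O_\varepsilon(R)$,
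$$E|G|\le(1+\varepsilon)^2\sum_{s\le D}\frac{a\ln^bs}{s}+O_\varepsilon(ER+\ln D).$$
Choose $A$ large in (4), depending on $\varepsilon$, and rename $\varepsilon$. □

**PROOF of Lemma 4:** Put $\zeta=\pi^2/12$. For $\kappa>0$ let $g(z)=1-\kappa+\kappa z^\rho$. For $0<\kappa<1$,
$$\int_0^\infty\frac{dz}{g}=\int_0^\infty\frac{dz}{g^2}=\int_0^\infty\frac{z^\rho\,dz}{g^2}=\frac1{\gamma(\kappa)}.\tag{5}$$
Indeed, the first integral follows from $\int_0^\infty dz/(1+z^\rho)=\pi\kappa/\sin\pi\kappa$. Integration by parts gives the third, since $zg'=z^\rho$. Writing $1/g=g/g^2$ then gives the second. For $\kappa=0$ we take $g=1$ and integrate over $[0,1]$; only the first two integrals are then needed.

*Step 1: a random subset.* Fix $\sigma>1$ with $\sigma^3<1+\varepsilon$. Let $k_0=\lceil L^{3/4}D/t\rceil$, so that $k_0=o(B)$. Let $k_1$ be $\lfloor\sigma^3B\rfloor$ if $\kappa=0$, $\lfloor LB\rfloor$ if $0<\kappa<1$, and $\lfloor D/L\rfloor$ if $\kappa=1$. In all cases $k_1\le D/L$ for large $t$. For $k_0<k\le k_1$ put
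$$\theta_k=\frac{\sigma^2L}{2t}\,g\Big(\frac{k}{\sigma^3B}\Big).$$
When $\kappa=1$ this equals $2\zeta k/(\sigma D)$. Uniformly in $k$, we have $\theta_k\to0$ and $D\theta_k\ge t\theta_k\ge cL^{3/4}$.

Given the quantities, let $\xi_k\in\{0,1\}$ be independent with $P(\xi_k=1)=1/(1+e^{\theta_kQ_k})$. The conditional probability of the observed value of $\xi_k$ is $e^{-\iota_k}$, where
$$\iota_k=\theta_kQ_k\xi_k+\ln(1+e^{-\theta_kQ_k}).$$
Both $z/(1+e^z)$ and $\ln(1+e^{-z})$ have integral $\zeta$ over $(0,\infty)$. Hence, uniformly in $k$,
$$E[\theta_kQ_k\xi_k]\sim\frac{\zeta}{\theta_kD},\qquad E\iota_k\sim\frac{2\zeta}{\theta_kD},\qquad E\iota_k^2=O\Big(\frac1{\theta_kD}\Big).$$

Let $T=\sum_kQ_k\xi_k$. Sum these estimates, using (5) if $\kappa<1$ and $\ln(k_1/k_0)\sim L$ if $\kappa=1$. We obtain
$$E\sum_k\iota_k\sim\sigma L,\qquad ET\le(1+o(1))\frac t\sigma,\qquad E\sum_kQ_k\xi_kk^\rho\sim\frac t\sigma(\sigma^3B)^\rho .$$
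The last sum is omitted, here and below, when $\kappa=0$. Since $1/\theta_k=O(t/L^{3/4})$ and $k^\rho/\theta_k=O(tB^\rho/L)$, the three variances are $O(L)$, $O(t^2/\sqrt L)$ and $O(t^2B^{2\rho}/L)$. So with probability $1-o(1)$,
$$\sum_k\iota_k\ge L,\qquad T\le t/\sqrt\sigma,\qquad\sum_kQ_k\xi_kk^\rho\le t(\sigma^3B)^\rho.\tag{6}$$

Put $H_k=\sum_{k_0<i<k}\iota_i$. For a suitable fixed integer $\beta$ we also have, with probability $1-o(1)$,
$$\theta_ke^{-H_k}\le L^\beta/t\qquad(k_0<k\le k_1).\tag{7}$$
For $\kappa<1$ this is immediate, because $t\theta_k$ is bounded by a power of $L$.

For $\kappa=1$, consider the sum of the $\iota_k$ over $k_0<k\le2^ik_0$, where $i\ge1$ and $2^ik_0\le k_1$. Its mean is at least $\sqrt\sigma\,i\ln2$, and the second moments of its terms total $O(i)$. A sum of independent nonnegative variables whose second moments total $s$ falls $x$ below its mean with probability at most $e^{-x^2/2s}$. Thus our sum is below $i\ln2-\ln L$ with probability at most $e^{-c(i+\ln L)}$. By a union bound, with probability $1-o(1)$ we have $e^{-H_k}\le2k_0L/k$ for all $k$. This gives (7) with $\beta=2$.

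Let $\mathcal E$ be the event that (6) and (7) hold.

*Step 2: collisions.* Given the quantities, let $\xi'$ be an independent copy of $\xi$, with sum $T'$. By (6), $P(\mathcal E,\ \xi=\xi')\le1/t$.

Suppose instead that $\xi$ and $\xi'$ first differ at $k$. The event that (7) holds at $k$ and that they agree before $k$ depends only on earlier ranks. It has probability at most $L^\beta/(t\theta_k)$. Given the triples $(Q_i,\xi_i,\xi_i')$ for $i\ne k$, the conditions $\xi_k\ne\xi_k'$ and $T=T'$ determine $Q_k$, so they have probability at most $1/D$. Therefore
$$P(\mathcal E,\ T=T')\le\frac1t+\frac{L^\beta}t\sum_k\frac1{\theta_kD}=O(L^{\beta+1}/t).\tag{8}$$

*Step 3: covering an interval.* Let $J=2\beta+4$, choose $\delta$ with $(J+5)\delta\le1-\sigma^{-1/2}$, and put $\ell=\lceil\delta t\rceil$. Split the first $k_0$ bids into $J+2$ nearly equal groups. From each group form a *pool* of its first $\lceil L^{2/3}\rceil$ bids with quantity at most $\ell$, using the bound $4\ell$ instead for group $J+1$.

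Each group has $\Theta(L^{3/4})$ eligible bids on average, so the pools exist with probability $1-o(1)$. Condition on which bids are eligible. The pool quantities are then independent and uniform on their ranges.

Add to $T$ the quantity of one uniformly chosen bid from each of the first $J$ pools, obtaining $\hat T$. Obtain $\hat T'$ from $T'$ by independent choices. If the choices differ, then $\hat T=\hat T'$ has probability at most $1/\ell$. They agree with probability at most $L^{-\beta-2}$. By (8), $P(\mathcal E,\ \hat T=\hat T')=O(1/t)$.

By Markov's inequality, with probability $1-o(1)$ the quantities are such that, conditionally on them, $P(\mathcal E)\ge1/2$ and $P(\mathcal E,\ \hat T=\hat T')\le L^{1/6}/t$. Let $\mathcal A$ be the set of values that $\hat T$ can then take on $\mathcal E$. The Cauchy–Schwarz inequality gives $|\mathcal A|\ge t/(4L^{1/6})$. Hence some interval $(z,z+2\ell]$, with $z$ an integer in $[-1,\,t/\sqrt\sigma+J\ell]$, contains at least $c\ell L^{-1/6}$ elements of $\mathcal A$. We choose $z$ without looking at the last two pools.

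Call $y\in(z+2\ell,z+4\ell]$ *missed* if it is not an element of $\mathcal A$ plus a quantity from pool $J+1$. Each bid of this pool succeeds with probability at least $cL^{-1/6}/4$. So $y$ is missed with probability at most $e^{-2c'\sqrt L}$. With probability $1-o(1)$, at most $\ell e^{-c'\sqrt L}$ values are missed.

Now let $I=(z+3\ell,z+4\ell]$, which lies in $[0,t]$. For $y\in I$, the probability that $y-Q_k$ is missed for every $k$ in the last pool is at most $e^{-c'L^{7/6}}=o(1/t)$. Thus every $y\in I$ is represented, with probability $1-o(1)$.

If $\kappa=0$, the resulting kit has reach at most $k_1$. Otherwise, by (6), its reach is at most $((\sigma^3B)^\rho+k_0^\rho)^{1/\rho}$. This proves (i).

*Step 4: the second moment.* Let $\kappa<1$. Apply (i) with $\kappa=0$ and $\varepsilon=1$, decreasing $\delta$ if necessary. Successive blocks of $\lceil6L^2D/(\pi^2t)\rceil=O(B)$ ranks then contain a kit independently, each with probability at least $1/2$. The reach of a kit is at most its largest rank, so (ii) follows.

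If $\kappa=1$, apply Lemma 2 to the first eight bids of each class. By (1), $X\le32(D/t)\sum_{2^{j+1}\le t}(8+Y_j)$. There are $O(L)$ terms, so Lemma 1 gives (ii). □

**Estimates for random prices.** Under Assumption 2 or 3, let $u_k$ be the probability that a fresh price exceeds $v_k$. Then $u_1,\dots,u_n$ are uniform order statistics, and $u_k=1$ for $k>n$. Let $Y_*$ be the least positive integer such that $k/2\le nu_k\le2k$ whenever $Y_*\le k\le n$. Chernoff's bounds give $P(|nu_k/k-1|>\varepsilon)\le2e^{-c_\varepsilon k}$ for $k\le n$. In particular, $EY_*=O(1)$.

Under Assumption 2, put $w_k=c_Vn(1-v_k)^\kappa$, so that $1-v_k$ is proportional to $w_k^\rho$. The ratio $w_k/(nu_k)$ lies between two positive constants and tends to 1 as $u_k\to0$. Hence
$$w_k\le Ck\quad(k\ge Y_*),\qquad w_k\ge ck\quad(Y_*\le k\le n).\tag{9}$$
Also, as $t\to\infty$ with $t\le D\le n$,
$$\max_{\sqrt L\le k\le2D/L}|w_k/k-1|\to0\quad\text{in probability.}\tag{10}$$

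**PROOF of the upper bounds in Theorems 1, 2(b) and 2(c):** For Theorem 1 take $\kappa=0$ and $Y_*=0$. Fix $\varepsilon\le1/10$, take $\delta$ from Lemma 4, and let $t$ be large. Let $X(m)$ be the least reach of a kit behind $m$. Let $U$ be any $t$-part and put $r=r(U)$.

There is a constant $C_0\ge1$ such that
$$r\le C_0(m+X(m))\qquad\text{for all }m\ge\max(f,Y_*).\tag{11}$$
This is trivial if $r\le m$; otherwise apply Lemma 3. For $\kappa=0$, we have $v_k>v_r$ whenever $k<r$, so some rank in the support of $\nu$ is at least $r$. This gives (11) with $C_0=1$. For $\kappa>0$, the lemma gives $w_r\le\|w_k\|_{L^\rho(\nu)}$, and (9) applies.

Let $m_1=\lceil\varepsilon B\rceil$ and $X^*=\sup_{i\ge1}(X(im_1)-C_1im_1)^+$. Each $X(m)$ has the distribution of $X(0)$. By Lemma 4(ii), for a large enough constant $C_1$,
$$EX^*\le\sum_{i\ge1}E(X(0)-C_1im_1)^+\le\frac{E[X(0)^2]}{2C_1m_1}\le\frac{\varepsilon B}{C_0}.$$
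Apply (11) to the least multiple of $m_1$ that is at least $\max(f,Y_*)$. This gives
$$r\le C\,(m_1+f+Y_*)+C_0X^*.\tag{12}$$

Let $\mathcal F$ be the event that some kit behind $m_1$ has reach at most $(1+\varepsilon)B$ and ranks at most $2D/L$, and, if $\kappa>0$, that the maximum in (10) is at most $\varepsilon$. Then $P(\mathcal F)\to1$.

We claim that $r\le(1+7\varepsilon)B$ if $\mathcal F$ holds and $f\le m_1$. We may assume $r>m_1$ and apply Lemma 3 with $m=m_1$. For $\kappa=0$ it gives $r\le m_1+(1+\varepsilon)B$. For $\kappa>0$ it gives
$$w_r\le(1+\varepsilon)(1+3\varepsilon)B<(1-\varepsilon)(1+7\varepsilon)B\le w_{\lceil(1+7\varepsilon)B\rceil},$$
and the claim follows because $w_k$ is nondecreasing.

In all other cases $m_1\le f+m_1\mathbf 1_{\mathcal F^c}$. So by (12) we always have
$$r\le(1+7\varepsilon)B+C_0X^*+C\,(2f+Y_*+m_1\mathbf 1_{\mathcal F^c}).$$
Multiply by $t/D$ and use (3). We obtain (2) with $EZ(t)\le(1+9\varepsilon)h(t)$ for all $t$ beyond some constant $t_0$.

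Proposition 1 now gives the upper bounds, with $(a,b)=(3\gamma(\kappa)/\pi^2,\,2)$ for $\kappa<1$ and $(a,b)=(3/\pi^2,\,1)$ for $\kappa=1$. The term $O(\ln D)$ is absorbed by the other two, since $N/D\ge1$. □

**PROOF of Theorem 2(a):** Choose $\lambda\in(0,1)$ larger than the index of $d$, and set $\varphi=0$ on $[1,\infty)$. Potter's bound (Bingham et al. 1987, Theorem 1.5.6) gives $u_0\in(0,1)$ such that $d(u')\le2(u'/u)^\lambda d(u)$ for $0<u\le u'\le u_0$.

The function $d$ is bounded on $[u_0,\infty)$ and bounded away from zero on $[u_0,1]$. So the inequality holds, with a larger constant, for all $u<1$ and $u'\ge u$. Summing it at the points $2u,4u,\dots$ gives $\varphi(u)-\varphi(u')\le C(u'/u)^\lambda d(u)$. Also $\varphi(u')-\varphi(u)\ge d(u)$ when $u'\le u/2$. Enlarging $C$ to cover $u/2<u'<u$, we obtain
$$v_k-v_r\ge d(u_r)\big(1-C(u_k/u_r)^\lambda\big)\qquad(r\le n,\ k\ge1).\tag{13}$$

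Let $U$ be a $t$-part of an optimal set $W$, and put $r=r(U)$. Apply Lemma 2 to the first eight bids outside $W$ in each class. This yields a set $F$ with $Q(F)=Q(U)$. Optimality gives $\sum_{k\in F}Q_k(v_k-v_r)\le0$, so by (13),
$$t\,u_r^\lambda\le C\sum_{k\in F}Q_ku_k^\lambda .$$

We always have $nu_k\le2(k+Y_*)$. By (1), a class $j$ member of $F$ therefore satisfies $nu_k\le C(R_j+Y_j+Y_*+1)D/2^j$. Hence
$$(nu_rt/D)^\lambda\le C\sum_{2^{j+1}\le t}(2^j/t)^{1-\lambda}(R_j+Y_j+Y_*+1)^\lambda .$$
The weights $(2^j/t)^{1-\lambda}$ have bounded sum, so Hölder's inequality gives
$$nu_rt/D\le C\sum_{2^{j+1}\le t}(2^j/t)^{1-\lambda}(R_j+Y_j+Y_*+1).$$
Since $r\le Y_*+2nu_r$, this is (2) with $\eta=1-\lambda$ and $EZ(t)=O(1)$. Proposition 1 with $b=0$ gives the upper bound.

For the lower bound, a set of fewer than $\lfloor N/D\rfloor$ bids leaves room for another bid at supply $N$. Since $n\ge N$,
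$$|G|\ge\lfloor N/D\rfloor.\tag{14}$$
Moreover, if $Q_r<Q_k$ for all $k<r$, then $\{r\}$ is the unique optimum at supply $Q_r$. This event has probability $D^{-1}\sum_{s=1}^D(1-s/D)^{r-1}\ge1/r-1/D$. Summing over $r\le D$ gives $E|G|\ge\ln D-1$. □

**PROOF of the lower bounds in Theorems 1, 2(b) and 2(c):** Work under Assumption 2. Fix $\tau\in(0,1)$ and let $D\to\infty$. For a rank $r$ with $h(D)\le r\le D/\ln D$, put
$$t=\lfloor\tau(D/r)\,h(D/r)\rfloor .$$
Then $t\le D$, $t\to\infty$ and $r\sim\tau B$, uniformly in $r$.

Condition on the prices. Outside an event of probability $o(1)$, we have $Y_*\le\sqrt L$ and $w_k\sim k$ throughout the range of (10). This range contains $r$.

Call a set $F\subseteq\{1,\dots,n\}\setminus\{r\}$ a *rival* if
$$Q(F)\le t\qquad\text{and}\qquad\sum_{k\in F}Q_k(1-v_k)\le t(1-v_r).$$
With $g$ as in the proof of Lemma 4, now put $\theta_k=\sqrt\tau\,\frac L{2t}\,g(w_k/w_r)$. Every rival has $\sum_{k\in F}\theta_kQ_k\le\sqrt\tau L/2$. So the number of rivals is at most $t^{\sqrt\tau/2}e^\Psi$, where
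$$\Psi=\sum_{k\le n,\ k\ne r}\mathbf 1_{\{Q_k\le t\}}\ln(1+e^{-\theta_kQ_k}).$$

The $k$-th term has mean at most
$$\min\Big\{\frac tD,\ \frac{\zeta}{\theta_kD},\ \frac1{D(e^{\theta_k}-1)}\Big\}.$$
We split the ranks into three ranges.

- The ranks $k\le\sqrt L\,D/t$ contribute $O(\sqrt L)$ to $E\Psi$.
- The ranks $\sqrt L\,D/t<k\le D/L$ contribute at most $(1+o(1))\frac{2\zeta t}{\sqrt\tau LD}\sum_k1/g(k/r)$. The sum is at most $r/\gamma(\kappa)$ if $\kappa<1$, by (5), and at most $rL$ if $\kappa=1$. Since $r\sim\tau B$, the contribution is at most $(\sqrt\tau/2+o(1))L$ in both cases.
- For $k>D/L$, (9) gives $\theta_k\ge c(L/t)(k/r)^\rho$. If $\kappa<1$, the second bound on the mean gives a contribution $O(L(rL/D)^{\rho-1})=o(L)$. If $\kappa=1$, then $\theta_k\ge ck/D$, and the third bound gives $O(\ln L)$.

The terms of $\Psi$ are independent and lie in $[0,1]$, so its variance is $O(L)$. With probability $1-o(1)$ there are therefore at most $t^{\sqrt\tau+o(1)}$ rivals. The rivals do not depend on $Q_r$.

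Suppose that $Q_r=s\le t$ and that $\{r\}$ is not the unique optimum at supply $s$. Then some set $F$ not containing $r$ has $Q(F)\le s$ and
$$(s-Q(F))+\sum_{k\in F}Q_k(1-v_k)\le s(1-v_r).$$
Thus $F$ is a rival and $0\le s-Q(F)\le t(1-v_r)$. Since $n\ge D$ and $\rho\ge1$, we have $t(1-v_r)=O(tr/D)=O(L^2)$. Each rival therefore excludes $O(L^2)$ values of $s$, and all rivals together exclude $o(t)$. It follows that
$$P(r\in G)\ge(1-o(1))\frac tD=(\tau-o(1))\frac{h(D/r)}r .$$

Write $h(t)=a\ln^bt$. Summing over $r$ gives $E|G|\ge(\tau-o(1))\frac a{b+1}\ln^{b+1}D$. Let $\tau\uparrow1$. Together with (14), this completes Theorem 2.

Finally, take $n=N=D$. For each fixed $\kappa\in(0,1)$, Theorem 2(c) shows that some realization of the prices has $E|G|\ge(\gamma(\kappa)/\pi^2-o(1))\ln^3N$. Since $\gamma(\kappa)\to1$ as $\kappa\downarrow0$, this completes Theorem 1. □

## 8. REFERENCES

ADOMAVICIUS, G., A. GUPTA AND M. YANG. 2019. Designing Real-Time Feedback for Bidders in Homogeneous-Item Continuous Combinatorial Auctions. *MIS Quarterly* **43** (3).

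BASSAMBOO, A., M. GUPTA AND S. JUNEJA. 2001. Efficient Winner Determination Techniques for Internet Multi-Unit Auctions. *Towards the E-Society*, Chapter 30. Kluwer.

BEIER, R. AND B. VÖCKING. 2004. Random Knapsack in Expected Polynomial Time. *Journal of Computer and System Sciences* **69**: 306-329.

BINGHAM, N. H., C. M. GOLDIE AND J. L. TEUGELS. 1987. *Regular Variation.* Cambridge University Press.

BORST, S., D. DADUSH, S. HUIBERTS AND S. TIWARI. 2020. On the Integrality Gap of Binary Integer Programs with Gaussian Data. arXiv:2012.08346.

DYER, M. AND A. FRIEZE. 1989. Probabilistic Analysis of the Multidimensional Knapsack Problem. *Mathematics of Operations Research* **14**: 162-176.

ERDŐS, P. AND A. RÉNYI. 1965. Probabilistic Methods in Group Theory. *Journal d'Analyse Mathématique* **14**: 127-138.

FRISTEDT, B. 1993. The Structure of Random Partitions of Large Integers. *Transactions of the American Mathematical Society* **337**: 703-735.

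GOLDBERG, A. V. AND A. MARCHETTI-SPACCAMELA. 1984. On Finding the Exact Solution of a Zero-One Knapsack Problem. *ACM Symposium on Theory of Computing*: 359-368.

LUEKER, G. S. 1982. On the Average Difference between the Solutions to Linear and Integer Knapsack Problems. *Applied Probability–Computer Science: The Interface*, Volume 1. Birkhäuser.
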